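# Optimization of a Quadratic Function over Orthonormal Frames: A Sharp Threshold for the Linear Term

Claude

*Autonomous unpublished manuscript*

**Abstract:** The function $f(X)=\frac12\operatorname{tr}(X^tAX)+\operatorname{tr}(B^tX)$ is maximized over the $n\times p$ matrices with orthonormal columns. Here $A$ is symmetric with spectrum in $[0,1]$, the singular values of $B$ are at least $\tau>0$, and $p$ is part of the input. Unless P = NP, the complexity of the problem changes exactly at $\tau=1$. For $\tau>1$, each step of the normalized gradient iteration multiplies the error in $f$ by at most $\tau^{-2}$, from any starting point and in any dimension, and this factor is sharp. For $\tau\le1$, a damped iteration comes within $p(\frac12(1-\tau)^2+\varepsilon)$ of the maximum in time polynomial in the input length and $1/\varepsilon$. For every rational $\tau<1$, coming within $cp(1-\tau)^2$ is NP-hard, where $c>0$ is an absolute constant. For the orthogonal relaxation of the quadratic assignment problem, with both symmetric coefficients having spectrum in $[0,1]$, the threshold is $1/2$.

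**Keywords:** constrained optimization, iterated gradients, unbalanced Procrustes problem, hardness of approximation.

## 1. Introduction and Preliminaries

Throughout, $A$ is a real symmetric $n\times n$ matrix, $B$ is a real $n\times p$ matrix with $p\le n$, and a *frame* is an $n\times p$ matrix with orthonormal columns. With $\langle X,Y\rangle=\operatorname{tr}(X^tY)$, the subject of this paper is:

$$\text{Maximize } f(X)=\tfrac12\langle X,AX\rangle+\langle B,X\rangle \text{ over all frames } X. \tag{1}$$

The maximum is denoted by $f^*$. Adding a multiple of $I$ to $A$ changes $f$ by a constant. After a shift and a scaling it can therefore be assumed, as it will be, that

$$0\preceq A\preceq I .$$

Thus $B$ is measured in units of an upper bound for $\lambda_{\max}(A)-\lambda_{\min}(A)$. Replacing $(A,B)$ by $(I-A,-B)$ exchanges maximization with minimization, so the results cover minimization and indefinite matrices as well.

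For $p=1$, problem (1) is the trust region subproblem on the sphere. It is treated in [Hamaker] by iterating $T(x)=(Ax+b)/|Ax+b|$. That paper shows that the iteration becomes rapid when $b=\tau u$ with $u$ a unit vector and $\tau$ large, and it suggests that a large linear term should make gradient steps effective more widely. With one column, the size of the linear term affects only the cost of a problem that is always tractable. With many columns it turns out to decide whether the problem is tractable at all.

For general $p$, problem (1) is the unbalanced Procrustes problem [Eldén and Park, 1999]. The matrix form of $T$ is the generalized power method of [Journée et al., 2010] and [Nie, Zhang, Li, 2017]. A known sufficient condition for a stationary frame to be a global maximizer is that its multiplier dominate $\lambda_{\max}(A)$. See [Chen, Cheng, Holtz, 2024], which also studies the convex relaxation and gives a criterion requiring $B$ to have a large component along the extreme eigenvectors of $A$.

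The complexity of (1) was recorded as open in [Chandrasekaran et al., 2025], and NP-hardness was proved in [Shu, 2026]. General quadratic functions of a frame are shown to be hard in [Lai, Lim, Tang, 2025]. For these functions, [Tang et al., 2026] gives tractability and hardness results under promises that compare the quadratic part with the linear part. The hard instances in those two papers use quadratic forms in the diagonal entries of $X$, which are not of the form (1).

The size of $B$ at which (1) becomes intractable, and the accuracy attainable below that size, do not appear to have been determined. Suppose that the singular values of $B$ lie in $[\alpha,\beta]$. The main result, Theorem 4, states that unless P = NP the least worst-case error per column attainable in polynomial time is, up to an absolute constant factor,

$$e(\alpha,\beta)=\min\{\beta,\ \tfrac12(1-\alpha)_+^2\}. \tag{2}$$

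Nothing is assumed about the position of $B$ relative to the eigenvectors of $A$. The lower bound holds already for $B=\tau U$ with $U$ a fixed frame. In that case (1) amounts to maximizing $\langle X,AX\rangle-\tau|X-U|^2$. So a proximal term makes the computation of a dominant eigenspace NP-hard for every rational weight $0<\tau<1$, although $\tau=0$ and $\tau\ge1$ are easy.

Both halves of the proof start from the problem on the sphere. For the upper bound, a matrix step of $T$ is shown to consist of $p$ vector steps, taken in a basis that changes with the iterate. For the lower bound, $p$ copies of the degenerate or "hard" case (case 3 of Lemma 1 in [Hamaker]) are combined. Their maximizers form a copy of the orthogonal group $O(p)$, on which a small perturbation encodes a maximum cut problem.

The Euclidean and Frobenius norms are written $|\cdot|$, the operator norm $\|\cdot\|$, and the least singular value $\sigma_{\min}$. Every $n\times p$ matrix can be written $G=Y\Lambda$ with $Y$ a frame and $\Lambda=(G^tG)^{1/2}$. The polar factor $Y=\operatorname{pol}(G)$ maximizes $\langle G,\cdot\rangle$ over frames, so it is a nearest frame to $G$. It is unique when $G$ has rank $p$. The following identities are standard.

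**Lemma 1** *Let $X$ and $W$ be frames, let $D=X-W$, and let $\Lambda$ be symmetric. Then $\langle W\Lambda,D\rangle=-\frac12\langle D,D\Lambda\rangle$. If $AW+B=W\Lambda$, then*

$$f(W)-f(X)=\tfrac12\big(\langle D,D\Lambda\rangle-\langle D,AD\rangle\big). \tag{3}$$

Proof: The first identity follows from $W^tD+D^tW=-D^tD$. Substituting it into the Taylor expansion of $f$ at $W$ gives (3). □

## 2. Maximizing

When $\sigma_{\min}(B)>1$, the gradient $AX+B$ has rank $p$ at every frame, and one can define

$$T(X)=\operatorname{pol}(AX+B).$$

The analysis begins with one column. The estimate is needed on the whole sphere, because the orthant used in [Hamaker] is not preserved when columns are mixed.

**Proposition 1** *Let $p=1$ and $|b|>1$. For every unit vector $x$, the vector $y=T(x)$ satisfies*

$$(|b|^2-1)\,(f^*-f(y))\le f(y)-f(x). \tag{4}$$

Proof: Put $\mu=|Ax+b|>0$. A standard dilation reduces the proof to the case where $A$ is a projection. Let $Vz=(A^{1/2}z,(I-A)^{1/2}z)$, and let $P$ project $R^{2n}$ onto its first $n$ coordinates. Then $V$ is an isometry and $V^tPV=A$. Set $\tilde b=\mu Vy-PVx$. Since $V^t\tilde b=b$, one has $|\tilde b|\ge|b|$, and the objective $\tilde f$ with data $(P,\tilde b)$ satisfies $\tilde f(Vz)=f(z)$. Its maximum is at least $f^*$, and its iteration takes $Vx$ to $Vy$. Hence (4) for $\tilde f$ implies (4) for $f$.

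Assume then that $A$ is a projection. Write $z'=Az$, $z''=z-z'$ and $\tau=|b|$.

Suppose first that $\mu\ge\tau$. With $d=y-x$, one has $y^td=\frac12|d|^2$, and so

$$2(f(y)-f(x))=\mu|d|^2+|d'|^2\ge(\mu+1)|d'|^2 .$$

Let $w$ be a unit vector and $z=w-y$. Since $\nabla f(y)=\mu y+d'$,

$$2(f(w)-f(y))=2z^td'-\mu|z|^2+|z'|^2\le 2|z||d'|-(\mu-1)|z|^2\le\frac{|d'|^2}{\mu-1}.$$

These two inequalities give (4), since $\tau^2-1\le\mu^2-1$.

Suppose next that $\mu<\tau$, and put $\nu=\tau^2/\mu>\tau$. Every unit vector $w$ satisfies

$$2f(w)=\nu-(\nu-1)|w'|^2-\nu|w''|^2+2b^tw\le\nu+\frac{|b'|^2}{\nu-1}+\frac{|b''|^2}{\nu}=\nu+\mu+\frac{|b'|^2}{\nu(\nu-1)}.$$

Because $\tau^2-1\le\nu^2-1$, it follows that

$$2(\tau^2-1)f^*\le(\tau^2-1)(\mu+\nu)+(1+1/\nu)|b'|^2. \tag{5}$$

Taking squared norms in $x'=\mu y-b$ gives $2b^ty=\mu+\nu-|x'|^2/\mu$. Also $\tau|y'|\ge\mu|y'|=|x'+b'|$. Therefore

$$2\tau^2f(y)\ge|x'+b'|^2+\tau^2(\mu+\nu)-\nu|x'|^2 .$$

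On the other hand, $2(b'')^tx''\le\nu|x''|^2+|b''|^2/\nu$ gives

$$2f(x)\le|x'+b'|^2-|b'|^2+\nu|x''|^2+\mu-|b'|^2/\nu .$$

Subtracting, and using $|x'|^2+|x''|^2=1$, shows that $2\tau^2f(y)-2f(x)$ is at least the right side of (5). Thus $\tau^2f(y)-f(x)\ge(\tau^2-1)f^*$, which is (4). □

**Theorem 1** *Let $\sigma_{\min}(B)\ge\tau>1$.*

1. *Every frame $X$ satisfies $f^*-f(T(X))\le\tau^{-2}(f^*-f(X))$.*
2. *The maximizing frame $W$ is unique and satisfies $AW+B=W\Lambda$ with $\Lambda\succeq\tau I$. The iterates of $T$ converge to $W$ from every frame.*
3. *No smaller function of $\tau$ can replace $\tau^{-2}$ in part 1.*

Proof: Write $AX+B=Y\Lambda$ with $Y=T(X)$. Let $u_1,\dots,u_p$ be orthonormal eigenvectors of $\Lambda$, with eigenvalues $\mu_i>0$. Put $b_i=Bu_i$ and $f_i(z)=\frac12z^tAz+b_i^tz$. Then $|b_i|\ge\tau$, and

$$A(Xu_i)+b_i=\mu_i\,Yu_i .$$

So the vector iteration for $f_i$ takes the unit vector $Xu_i$ to $Yu_i$. For any frame $W$, Proposition 1 gives

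$$(\tau^2-1)\big(f_i(Wu_i)-f_i(Yu_i)\big)\le f_i(Yu_i)-f_i(Xu_i).$$

Since $f(Z)=\sum_if_i(Zu_i)$ for every $Z$, summing over $i$ with $W$ a maximizer proves part 1.

Now let $W$ be a maximizer, and write $AW+B=Y\Lambda$ with $Y=T(W)$. By the convexity of $f$ and Lemma 1,

$$0\ge f(Y)-f(W)\ge\langle Y\Lambda,Y-W\rangle=\tfrac12\langle Y-W,(Y-W)\Lambda\rangle .$$

As $\Lambda\succ0$, this forces $Y=W$. If $\Lambda u=\mu u$ with $|u|=1$, then

$$\tau\le|Bu|=|(\mu I-A)Wu|\le\max\{\mu,1-\mu\},$$

and hence $\mu\ge\tau$. Equation (3) now gives $f^*-f(X)\ge\frac12(\tau-1)|X-W|^2$. With part 1, this proves part 2.

For part 3, take $A=\operatorname{diag}(0,1)$ and $b=(\tau,0)^t$. At $x=(\sqrt{1-s^2},s)^t$ the error is $\frac12(\tau-1)s^2+O(s^4)$, and $T$ replaces $s$ by $s/\sqrt{\tau^2+s^2}$. The ratio of the errors tends to $\tau^{-2}$ as $s\to0$. □

Remark: Consider minimization, with the spectrum of $A$ in an arbitrary interval $[\lambda-\Delta,\lambda]$. The iteration becomes $X\mapsto\operatorname{pol}(\lambda X-\nabla f(X))$. If $\sigma_{\min}(B)>\Delta$, each step multiplies the error by at most $(\Delta/\sigma_{\min}(B))^2$. For $p=1$ this is a quantitative form of the suggestion about indefinite matrices that closes [Hamaker]. Convergence of such steps for $p=1$ from suitable starting points is studied in [Beck and Vaisbourd, 2018].

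## 3. Damping

A smaller linear term can be brought within the scope of Theorem 1 by weakening the quadratic term. Define

$$T_\theta(X)=\operatorname{pol}(\theta AX+B).$$

Although the objective is changed by an amount of order $1-\theta$, the resulting loss is of order $(1-\theta)^2$.

**Theorem 2** *Let $\sigma_{\min}(B)\ge\tau>\theta>0$ with $\theta\le1$. Let $X^0=\operatorname{pol}(B)$ and $X^{k+1}=T_\theta(X^k)$. Then*

$$f^*-f(X^k)\le\frac p2\Big(1-\theta+(\theta/\tau)^k\Big)^2 . \tag{6}$$

Proof: The map $T_\theta$ is the iteration $T$ for $f_\theta(X)=\frac12\langle X,AX\rangle+\langle B/\theta,X\rangle$, to which Theorem 1 applies. Let $W$ maximize $f_\theta$, and put $H=I-A$. For a frame $X$, set

$$D=X-W,\qquad r(X)=f_\theta(W)-f_\theta(X),\qquad s=\langle D,HD\rangle^{1/2}.$$

The multiplier of $W$ dominates $I$, so (3) gives $r(X)\ge s^2/2$. On frames, $f=\theta f_\theta+\frac12(1-\theta)(p-\langle X,HX\rangle)$. Therefore

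$$f(X)-f(W)=-\theta\,r(X)-(1-\theta)\big(\langle HW,D\rangle+\tfrac12s^2\big), \tag{7}$$

and $|\langle HW,D\rangle|\le\sqrt p\,s$ by the Cauchy-Schwarz inequality. The right side of (7) is at most $(1-\theta)\sqrt p\,s-\frac12s^2$. Thus

$$f^*-f(W)\le\tfrac12p(1-\theta)^2 .$$

Since $X^0$ maximizes the linear term, $r(X^0)\le p/2$. With $q=\theta/\tau$, Theorem 1 gives $r(X^k)\le\frac12pq^{2k}$. Using (7) in the other direction,

$$f(W)-f(X^k)\le r(X^k)+(1-\theta)\sqrt{2p\,r(X^k)}\le\tfrac12pq^{2k}+p(1-\theta)q^k .$$

Adding the last two estimates gives (6). □

For $0<\varepsilon<1$, take $\theta=(1-\varepsilon)\min\{1,\tau\}$ and $k\ge\varepsilon^{-1}\log(1/\varepsilon)$. The error per column is then at most $\frac12(1-\tau)_+^2+4\varepsilon$.

Rounding causes no difficulty. The matrices being normalized have least singular value at least $\tau-\theta$, so each step can be approximated by a rational frame to any prescribed number of digits in polynomial time. Since part 1 of Theorem 1 holds at every frame, the resulting errors in $r$ accumulate at most additively.

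Remark: For $\tau<1$, the constant $\frac12$ is optimal among deterministic methods that see $A$ only through $k\le n-3p$ matrix-vector products. This follows from the usual resisting oracle. Let $B=\tau U$ and answer every product with $0$. Then take $A=U'U'^t$, where the frame $U'$ is orthogonal to $U$, to the queries, and to the output. The output has value at most $\tau p$, while $\tau U+\sqrt{1-\tau^2}\,U'$ has value $\frac12(1+\tau^2)p$. The next section shows that full knowledge of $A$ gains at most a constant factor, unless P = NP.

## 4. Hardness

An optimal value will be called *hard on the scale $s$* if, for some absolute constant $c>0$, computing it within $cs$ is NP-hard. Several absolute constants are fixed in succession below. An implied constant may depend on those already fixed, but never on the one being chosen, on the dimensions, or on $\tau$.

Two published results are used.

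* **Maximum cut** [Berman and Karpinski, 1999]. The size of a maximum cut in a graph with $v$ vertices and maximum degree at most 3 is hard on the scale $v$.
* **Kazhdan's property (T)** [Bekka, de la Harpe, Valette, 2008]. Let $g_1,\dots,g_6$ be the elementary matrices of $SL_3(Z)$ that have a single off-diagonal entry equal to 1. There is $\kappa>0$ such that, for every finite-dimensional orthogonal representation of $SL_3(Z)$ and every vector $\xi$, one has $\sum_j|g_j\xi-\xi|^2\ge\kappa|\xi-\bar\xi|^2$. Here $\bar\xi$ is the projection of $\xi$ onto the invariant vectors.

Problem (1) offers too few coefficients to impose many constraints at full strength. The first step is therefore to express a graph through a bounded number of matrix equations. The use of conjugation by the generators of an expanding group comes from the theory of quantum expanders [Harrow, 2008], [Ben-Aroya, Schwartz, Ta-Shma, 2010].

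**Lemma 2** *There is an absolute constant $L$ such that, for integer $N\times N$ matrices $U_j,V_j$ of operator norm at most $L$, the minimum over $R\in O(N)$ of*

$$\Phi(R)=\sum_{j=1}^{12}|U_jR-RV_j|^2$$

*is hard on the scale $N$.*

Proof: Take a graph on $\{0,\dots,v-1\}$ of maximum degree at most 3. Split its edges greedily into five matchings. Each matching defines a permutation $\pi_j$ that exchanges matched vertices and fixes the others. Let $\Pi_j$ be its matrix.

Choose a prime $q$ for which $m=q^2+q+1$ satisfies $v\le m=O(v)$. The group $SL_3(Z)$ acts doubly transitively on the $m$ points of the projective plane over the field with $q$ elements. Let $P_j$ be the permutation matrix of $g_j$ in this action, and let $S$ be the matrix of an $m$-cycle. Put $N=vm$ and $M=\operatorname{diag}(I,S,\dots,S^{v-1})$. With $L$ a positive integer, set

$$U_j=V_j=L(I\otimes P_j)\quad(j\le6),\qquad U_7=V_7=LM,\qquad U_{7+j}=-V_{7+j}=\Pi_j\otimes I\quad(j\le5).$$

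Write $\Phi(R)=L^2t^2+\Phi_1(R)$, where $L^2t^2$ is the sum of the first seven terms and $t\ge0$.

For $s\in\{\pm1\}^v$, the matrix $R_s=\operatorname{diag}(s)\otimes I$ has $t=0$, and

$$\Phi(R_s)=m\sum_{j,u}(s_u+s_{\pi_j(u)})^2=m\,(20v-8\operatorname{cut}(s)). \tag{8}$$

It will be shown that every $R\in O(N)$ is within $O(t+\sqrt v)$ of some $R_s$. Let the group act on $N\times N$ matrices by conjugation with the $I\otimes P_j$. The projection $\bar R$ is an average of conjugates of $R$, so $\|\bar R\|\le1$. Property (T) gives $|R-\bar R|\le t/\sqrt\kappa$.

Let $J$ project $R^m$ onto the constant vectors. By double transitivity, every $m\times m$ block of $\bar R$ is a combination of $I$ and $J$. Hence

$$\bar R=a\otimes(I-J)+a'\otimes J$$

for $v\times v$ matrices $a,a'$ of operator norm at most 1. Since $|\bar R-a\otimes I|=|a'-a|\le2\sqrt v$, it follows that $|R-a\otimes I|=O(t+\sqrt v)$.

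Let $a_0$ be the diagonal part of $a$. Because $|S^u-S^w|^2=2m$ for distinct vertices $u,w$,

$$\sqrt2\,|(a-a_0)\otimes I|=|M(a\otimes I)-(a\otimes I)M|\le t+2|R-a\otimes I| .$$

Thus $|R-a_0\otimes I|=O(t+\sqrt v)$. Let $s_u$ be the sign of $a_{uu}$, with either choice at zero. Then $R_s$ is a nearest orthogonal matrix to $a_0\otimes I$, and so

$$|R-R_s|\le2|R-a_0\otimes I|=O(t+\sqrt v).$$

The function $\Phi_1$ has Lipschitz constant $O(\sqrt N)$ on $O(N)$. Consequently

$$\Phi(R)\ge\Phi(R_s)+L^2t^2-O\big(\sqrt N(t+\sqrt v)\big)\ge\Phi(R_s)-O(L^{-2}+m^{-1/2})N .$$

By (8), an estimate of $\min\Phi$ within $cN$ determines the maximum cut within $O(c+L^{-2}+m^{-1/2})v$. Fix $c$ small and $L$ large. Graphs of bounded size can be solved directly, and the lemma follows. □

Next, let $p=24N$, and divide $p\times p$ matrices into blocks of size $N$. Put

$$E=\operatorname{diag}(I,2I,\dots,24I),\qquad [Z]=EZ-ZE,\qquad \operatorname{sym}Z=\tfrac12(Z+Z^t).$$

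The operator $Z\mapsto[Z]$ multiplies the block $Z_{ij}$ by $i-j$. It is self-adjoint, and it takes symmetric matrices to skew ones and skew matrices to symmetric ones. In particular $|[Z]|\ge|[\operatorname{sym}Z]|$. If $D$ is block diagonal, then $[D]=0$ and $[DZ]=D[Z]$.

**Lemma 3** *For rational $K$ with $\|K\|$ bounded by an absolute constant, the minimum of*

$$\Psi(D)=\big|[\operatorname{sym}(D^tK)]\big|^2$$

*over block diagonal orthogonal $D$ is hard on the scale $p$.*

Proof: Start from Lemma 2, and let $L'$ be a positive integer. For $1\le j,l\le12$, put $(U_{jj},V_{jj})=(U_j,V_j)$, and put $U_{jl}=V_{jl}=L'I$ if $j\ne l$. Define

$$K_{j,\,l+12}=-\frac{V_{jl}}{l+12-j},\qquad K_{l+12,\,j}=\frac{U_{jl}^t}{l+12-j},$$

and let the other blocks be zero. For $D=\operatorname{diag}(R_1^t,\dots,R_{12}^t,R'_1,\dots,R'_{12})$, block multiplication gives

$$2\Psi(D)=\sum_j|U_jR'_j-R_jV_j|^2+L'^2t^2,\qquad t^2=\sum_{j\ne l}|R'_l-R_j|^2 .$$

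Taking all the $R_j$ and $R'_l$ equal shows that $2\min\Psi\le\min\Phi$. In general, each $R_j$ and $R'_l$ is within $3t$ of $R_1$, so

$$2\Psi(D)\ge\Phi(R_1)-O(\sqrt N\,t)+L'^2t^2\ge\min\Phi-O(N/L'^2).$$

Fixing $L'$ large completes the proof. □

The block diagonal constraint can now be removed. The function $\Psi$ reappears as the cost of approximating prescribed small off-diagonal blocks by those of an orthogonal matrix.

**Proposition 2** *For rational $p\times p$ matrices $E$ and $C$, with $E$ diagonal, $\frac1{24}I\preceq E\preceq I$ and $\|C\|\le1$, the maximum $h^*$ over $O(p)$ of*

$$h(Q)=\operatorname{tr}(Q^tEQE)+\langle C,Q\rangle$$

*is hard on the scale $p$.*

Proof: Keep $E$ and $K$ as in Lemma 3 until the last step. The claim is that, for $0<\eta<1$,

$$\min_{Q\in O(p)}|[Q-\eta K]|^2=\eta^2\min\Psi+O(\eta^3p). \tag{9}$$

Given a block diagonal orthogonal $D$, write $D^tK=G+\Omega$ with $G$ symmetric and $\Omega$ skew. For $Q=D\exp(\eta\Omega)$, one has $Q-\eta K=D(I-\eta G)+O(\eta^2)$ in operator norm. This gives the upper bound in (9).

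Conversely, let $Q$ be a minimizer. Comparison with $I$ gives $|[Q]|\le2\eta|[K]|$. So $Q$ is within $O(\eta\sqrt p)$ of its block diagonal part. That part has a block diagonal polar factor $D$, which is at least as near to it as $Q$ is. Hence $F=Q-D$ satisfies $|F|^2=O(\eta^2p)$.

The orthogonality of $Q$ means that $\operatorname{sym}(D^tF)=-\frac12F^tF$. With $G=\operatorname{sym}(D^tK)$,

$$|[Q-\eta K]|^2=|[D^tF-\eta D^tK]|^2\ge\big|\eta[G]+\tfrac12[F^tF]\big|^2\ge\eta^2\Psi(D)+\eta\langle[[G]],F^tF\rangle .$$

The last inner product has absolute value at most $\|[[G]]\|\,|F|^2=O(\eta^2p)$. This proves (9).

Finally, with $C=\eta[[K]]$,

$$|[Q-\eta K]|^2=2\operatorname{tr}E^2+\eta^2|[K]|^2-2h(Q).$$

An estimate of $h^*$ within $\eta^3p$ therefore gives $\min\Psi$ within $O(\eta p)$. Fix a rational $\eta$ so small that this is NP-hard and $\|C\|\le1$. Dividing $E$ by 24 and $C$ by $24^2$ gives the stated normalization. □

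It remains to place this problem just below the threshold, losing only a factor of order $(1-\tau)^2$.

**Theorem 3** *There is an absolute constant $c>0$ with the following property. For every rational $\tau\in(0,1)$, it is NP-hard to compute $f^*$ within $cp\,\tau(1-\tau)^2$, even when $n=2p$, the matrix $A$ is rational with $0\preceq A\preceq I$, and*

$$B=\tau\begin{pmatrix}I_p\\0\end{pmatrix}.$$

Proof: An instance with $\tau=\frac12$ can be multiplied by any rational number in $(0,1)$, so it suffices to treat $\tau\ge\frac12$. Put $\delta=1-\tau$. Take $E$ and $C$ from Proposition 2, let $0<\zeta\le\frac1{10}$, and define

$$\Gamma=(I-\delta E)^{1/2},\qquad C_1=CE^{-1/2}\Gamma^{-1},$$

$$A=\begin{pmatrix}I-\tau\Gamma^{-1}&\frac12\zeta\delta^{3/2}C_1^t\\[2pt] \frac12\zeta\delta^{3/2}C_1&I-\zeta\delta(2I-E)\end{pmatrix}.$$

Here $\sqrt\tau\,I\preceq\Gamma\preceq I$ and $\|C_1\|^2\le48$, so the off-diagonal block has squared operator norm at most $12\zeta^2\delta^3$. The diagonal blocks of $A$ dominate $\frac\delta2I$ and $\frac12I$. Those of $I-A$ dominate $\frac12I$ and $\zeta\delta I$. Since $12\zeta^2\delta^3<\min\{\delta/4,\zeta\delta/2\}$, it follows that $0\prec A\prec I$.

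Write a frame as $X=\binom{Y}{\sqrt\delta\,Z}$, so that $Y^tY+\delta Z^tZ=I$. Completing the square gives

$$f(X)=\tfrac12(p+\tau\operatorname{tr}\Gamma)-\tfrac\tau2\langle Y-\Gamma,\Gamma^{-1}(Y-\Gamma)\rangle+\tfrac12\zeta\delta^2H(Y,Z), \tag{10}$$

where

$$H(Y,Z)=\langle Z,C_1Y\rangle-\langle Z,(2I-E)Z\rangle .$$

For every $Q\in O(p)$, the choice $Y=\Gamma$, $Z=QE^{1/2}$ gives a frame, and

$$H(\Gamma,QE^{1/2})=h(Q)-2\operatorname{tr}E.$$

Hence $f^*\ge f_1$, where

$$f_1=\tfrac12(p+\tau\operatorname{tr}\Gamma)+\tfrac12\zeta\delta^2(h^*-2\operatorname{tr}E).$$

For the reverse estimate, take any frame. Put $d=|Y-\Gamma|$, and write $Z=QP$ with $Q$ orthogonal and $P\succeq0$. Then

$$\delta(P^2-E)=\Gamma^2-Y^tY=\Gamma(\Gamma-Y)+(\Gamma-Y)^tY,$$

so $|P^2-E|\le2d/\delta$. Taking the inner product of

$$P^2-E=P(P-E^{1/2})+(P-E^{1/2})E^{1/2}$$

with $P-E^{1/2}$ shows that $|P-E^{1/2}|\le\sqrt{24}\,|P^2-E|\le10d/\delta$. Now

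$$H(Y,Z)-H(\Gamma,QE^{1/2})=\langle Q(P-E^{1/2}),C_1Y\rangle+\langle QE^{1/2},C_1(Y-\Gamma)\rangle-\langle Q^t(2I-E)Q,P^2-E\rangle ,$$

and each term on the right is $O(\sqrt p\,d/\delta)$. By (10),

$$f(X)\le f_1-\tfrac14d^2+O(\zeta\delta\sqrt p\,d)\le f_1+O(\zeta^2\delta^2p).$$

Replace $A$ by a rational symmetric matrix with spectrum in $[0,1]$ that is within $\zeta^2\delta^2$ of it in operator norm. This takes time polynomial in the lengths of $E$, $C$ and $\tau$, and it preserves the relation $f^*=f_1+O(\zeta^2\delta^2p)$. An estimate of $f^*$ within $\zeta^2\delta^2p$ then yields $h^*$ within $O(\zeta p)$. By Proposition 2, this is NP-hard once $\zeta$ is fixed small enough. That choice does not depend on $\tau$. □

The upper and lower bounds can now be combined.

**Theorem 4** *Let $0\le\alpha\le\beta$ be rational, with $\beta=\infty$ allowed. Consider the rational instances of (1), of all dimensions, in which $0\preceq A\preceq I$ and the singular values of $B$ lie in $[\alpha,\beta]$. Let $e=e(\alpha,\beta)$ be given by (2).*

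1. *For every $\varepsilon>0$, a frame with $f^*-f(X)\le p(e+\varepsilon)$ can be found in time polynomial in the input length and $1/\varepsilon$.*
2. *If $e>0$, computing $f^*$ within $c'pe$ is NP-hard, where $c'>0$ is an absolute constant.*

Proof: For $\alpha>0$, the bound $\frac12(1-\alpha)_+^2+\varepsilon$ per column follows from Theorem 2 and the discussion after it. For $\alpha=0$, a polar factor of $B$ has error at most $p/2$. Next, a frame $X$ of dominant eigenvectors of $A$ maximizes the quadratic term. Replacing it by $-X$ if necessary makes $\langle B,X\rangle\ge0$, and its error is then at most $p\beta$. Frames achieving these last two bounds within $\varepsilon p$ can be computed in polynomial time. Choosing the better candidate proves part 1.

If $e>0$, let $\tau$ be the point of $[\alpha,\beta]$ nearest to $\frac12$. Then $0<\tau<1$. The quantity $\tau(1-\tau)^2$ is at least $\frac12(1-\alpha)^2$ if $\alpha\ge\frac12$, is at least $\beta/4$ if $\beta\le\frac12$, and equals $\frac18$ otherwise. In each case it is at least $e/4$, and Theorem 3 gives part 2. □

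## 5. Square Matrices

The orthogonal relaxation of the quadratic assignment problem is:

$$\text{Maximize } g(Q)=\tfrac12\operatorname{tr}(Q^tAQC)+\langle B,Q\rangle \text{ over } O(n),$$

where $A$ and $C$ are symmetric. It is known to be NP-hard, even when $B$ has rank one [Rank-one, 2026]. Both $A$ and $C$ can now be shifted, and this halves the threshold. Assume $0\preceq A,C\preceq I$, denote the maximum by $g^*$, and put

$$\mathcal A(Q)=(A-\tfrac12I)\,Q\,(C-\tfrac12I).$$

**Theorem 5**

1. *Let $\sigma_{\min}(B)\ge\tau/2$ and $0<\theta<\tau$, with $\theta\le1$. The map $Q\mapsto\operatorname{pol}(\theta\mathcal A(Q)+B)$ is a contraction of $O(n)$ with ratio at most $\theta/(2\tau-\theta)$. Its fixed point $W$ satisfies $g^*-g(W)\le\frac n4(1-\theta)^2$. In particular, if $\tau>1$, the choice $\theta=1$ gives a global maximizer.*
2. *For every rational $\tau\in(0,1)$, computing $g^*$ within $\frac c2n\,\tau(1-\tau)^2$ is NP-hard, even when $B=\frac\tau2I$. Here $c$ is the constant of Theorem 3.*

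Proof: The map $\mathcal A$ multiplies both the Frobenius norm and the operator norm by at most $\frac14$. So the matrices being normalized have least singular value at least $\sigma=\tau/2-\theta/4>\theta/4$. For two such matrices $G,G'$ with polar factors $Y,Y'$, applying Lemma 1 twice gives

$$\langle G-G',Y-Y'\rangle\ge\sigma|Y-Y'|^2.$$

Thus $|Y-Y'|\le|G-G'|/\sigma$, which is a case of the bound in [Li, 1995]. The contraction ratio follows.

The operator $\mathcal H=\frac14\operatorname{id}-\mathcal A$ is self-adjoint with spectrum in $[0,\frac12]$. On $O(n)$, the function $g$ differs by a constant from $\langle B,Q\rangle-\frac12\langle Q,\mathcal HQ\rangle$. Since $\sigma>\theta/4$, the fixed point equation can be written $B=\theta\mathcal HW+W\Lambda'$ with $\Lambda'\succeq0$. For $D=Q-W$, Lemma 1 then gives

$$g(Q)-g(W)\le-(1-\theta)\langle\mathcal HW,D\rangle-\tfrac12\langle D,\mathcal HD\rangle\le\tfrac12(1-\theta)^2\langle W,\mathcal HW\rangle\le\tfrac n4(1-\theta)^2 .$$

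For part 2, take $A$ from Theorem 3, with $n=2p$ and $C=\operatorname{diag}(I_p,0)$. Let $X=\binom YZ$ consist of the first $p$ columns of $Q$, and let $Y'$ be the lower right block of $Q$. Then

$$g(Q)=\tfrac12\langle X,AX\rangle+\tfrac\tau2(\operatorname{tr}Y+\operatorname{tr}Y').$$

Since $Y^tY=I-Z^tZ$ and $Y'Y'^t=I-ZZ^t$, the blocks $Y$ and $Y'$ have the same singular values. Multiplying $Q$ on the right by a block diagonal orthogonal matrix leaves the quadratic term unchanged, and can make both blocks positive semidefinite. Hence $g^*$ and $f^*$ both equal the maximum over frames of $\frac12\langle X,AX\rangle+\tau\operatorname{tr}(Y^tY)^{1/2}$, and Theorem 3 applies. □

## 6. Conclusion

Unless P = NP, the spread of the spectrum of $A$ is the exact size of linear term needed to guarantee that (1) can be approximated arbitrarily well in polynomial time. Above that size, iterated gradients converge globally, at a sharp rate that does not depend on $n$ or $p$. Below it, under the same assumption, no polynomial-time method improves on the worst-case error of their damped form, as a function of the lower bound on $\sigma_{\min}(B)$, by more than an absolute factor.

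The hardness results require $p$ to grow, and the constant $c$ produced by the proof is very small. Its best value is not determined here. Theorem 4 also uses only the extreme singular values of $B$. It would be of interest to find the attainable error when the whole list of singular values is prescribed.

## REFERENCES

1. BECK, A. and VAISBOURD, Y., [Beck and Vaisbourd, 2018] **Globally solving the trust region subproblem using simple first-order methods**, SIAM J. Optim., V. 28 (2018), pp. 1951-1967.

2. BEKKA, B., DE LA HARPE, P., VALETTE, A., [Bekka, de la Harpe, Valette, 2008] **Kazhdan's Property (T)**, Cambridge University Press, 2008.

3. BEN-AROYA, A., SCHWARTZ, O., TA-SHMA, A., [Ben-Aroya, Schwartz, Ta-Shma, 2010] **Quantum expanders: motivation and construction**, Theory of Computing, V. 6 (2010), pp. 47-79.

4. BERMAN, P. and KARPINSKI, M., [Berman and Karpinski, 1999] **On some tighter inapproximability results**, ICALP 1999, Lecture Notes in Computer Science, V. 1644, pp. 200-209.

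5. CHANDRASEKARAN, V., DUFF, T., RODRIGUEZ, J. I., SHU, K., [Chandrasekaran et al., 2025] **Lagrangian dual sections: a topological perspective on hidden convexity**, arXiv:2510.06112.

6. CHEN, P., CHENG, C.-K., HOLTZ, C., [Chen, Cheng, Holtz, 2024] **Sequential subspace methods on Stiefel manifold optimization**, arXiv:2404.13301.

7. ELDÉN, L. and PARK, H., [Eldén and Park, 1999] **A Procrustes problem on the Stiefel manifold**, Numer. Math., V. 82 (1999), pp. 599-619.

8. HAMAKER, C., [Hamaker] **Optimization of a Constrained Quadratic Function**.

9. HARROW, A. W., [Harrow, 2008] **Quantum expanders from any classical Cayley graph expander**, Quantum Inf. Comput., V. 8 (2008), pp. 715-721.

10. JOURNÉE, M., NESTEROV, Y., RICHTÁRIK, P., SEPULCHRE, R., [Journée et al., 2010] **Generalized power method for sparse principal component analysis**, J. Mach. Learn. Res., V. 11 (2010), pp. 517-553.

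11. LAI, Z., LIM, L.-H., TANG, T., [Lai, Lim, Tang, 2025] **Stiefel optimization is NP-hard**, arXiv:2507.02839.

12. LI, R.-C., [Li, 1995] **New perturbation bounds for the unitary polar factor**, SIAM J. Matrix Anal. Appl., V. 16 (1995), pp. 327-332.

13. NIE, F., ZHANG, R., LI, X., [Nie, Zhang, Li, 2017] **A generalized power iteration method for solving quadratic problem on the Stiefel manifold**, arXiv:1701.00381.

14. [Rank-one, 2026] **A rank-one linear term makes orthogonal trace minimization NP-hard**, arXiv:2612.06647.

15. SHU, K., [Shu, 2026] **The unbalanced Procrustes problem is NP-hard**, arXiv:2612.01913.

16. TANG, T., KHOO, Y., LAI, Z., LIM, L.-H., [Tang et al., 2026] **Quadratic programming on the Stiefel, Grassmann, and flag manifolds in polynomial time**, arXiv:2611.37748.
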